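# A Short Proof of the Invariant Body Theorem for the Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract—** Every nonzero irreducible compact family of linear operators in $\mathbb R^d$ has a centrally symmetric convex body such that the convex hull of its images is a positive multiple of that body. The factor always equals the joint spectral radius. We prove this theorem of Dranishnikov, Konyagin and Protasov with a single passage to the limit. When a ball is added to the invariance equation, the equation has an explicit solution. The equation itself then shows that, after normalization, the ball shrinks to a point as the factor decreases to the joint spectral radius. The proof needs no preliminary theorem on bounded products, no extremal norm, no duality and no fixed point theorem. The growth estimates for orbits follow as corollaries. The last section treats the $p$-radius of a finite irreducible family in the same way.

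## I. INTRODUCTION

The joint spectral radius (JSR), introduced by Rota and Strang [1], measures how fast long products of given linear operators can grow. Throughout the paper $\mathcal A$ is a nonempty compact family of linear operators in the Euclidean space $\mathbb R^d$, for instance a pair. We write $\mathcal A^m$ for the set of products of $m$ operators from $\mathcal A$, with $\mathcal A^0=\{I\}$, and $B$ for the closed unit ball. For nonempty sets $X,Y\subset\mathbb R^d$ put

$$\mathcal AX=\bigcup_{A\in\mathcal A}AX,\qquad X+Y=\{x+y:\ x\in X,\ y\in Y\},\qquad \|X\|=\sup_{x\in X}\|x\|.$$

The last notation is also used for sets of operators.

**Definition 1:** The *joint spectral radius* of $\mathcal A$ is
$$\hat\rho=\lim_{m\to\infty}\|\mathcal A^m\|^{1/m}.$$

A set $X$ is *symmetric* if $X=-X$. A *convex body* is a compact convex set with nonempty interior, and $\operatorname{Conv}$ denotes the convex hull.

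**Definition 2:** A symmetric convex body $M$ is an *invariant body* of $\mathcal A$ if $\operatorname{Conv}(\mathcal AM)=\lambda M$ for some $\lambda>0$.

We call $\mathcal A$ *irreducible* if $\mathcal A\ne\{0\}$ and its operators have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. The first condition matters only for $d=1$, where it excludes the zero family, which has no invariant body.

The main theorem of Protasov's paper [2, Theorem 1] says that an irreducible family has an invariant body, and that $\lambda=\hat\rho$ for every such body. It is stated there for pairs. It goes back to [3], where it is attributed to Dranishnikov and Konyagin. The version for compact families is in Barnsley and Vince [4].

The elementary proofs that we know have two stages. The first shows that the products of the normalized family $\mathcal A/\hat\rho$ are bounded or, equivalently, that some symmetric convex body satisfies the inclusion $\mathcal AM\subset\hat\rho M$. The second obtains equality by a further limit and checks that this limit does not degenerate. We replace both stages by one. For $s>\hat\rho$ we write down a set $K_s$ satisfying

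$$sK_s=\mathcal AK_s+\varepsilon B,\qquad \|K_s\|=1,$$

observe that $\varepsilon\le s-\hat\rho$, and let $s$ tend to $\hat\rho$. Such perturbations are classical for positive operators, and the sets $K_s$ are known in control theory (Remark 1). Our contribution is their use in a direct proof of the invariant body theorem.

Section II solves the perturbed equation, Section III passes to the limit, and Section IV takes the convex hull. These three sections contain the whole proof and rely on none of the cited papers. Remark 2 compares it with the earlier proofs. Section V derives the growth estimates for orbits, and Section VI deals with the $p$-radius.

## II. THE PERTURBED EQUATION

Linear maps commute with taking convex hulls, and balls are convex. Hence, for every nonempty bounded set $Y$,

$$\operatorname{Conv}(\mathcal A\operatorname{Conv}Y)=\operatorname{Conv}(\mathcal AY),\qquad \|\operatorname{Conv}Y\|=\|Y\|. \tag{1}$$

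The first lemma is a standard consequence of Definition 1.

**Lemma 1:** Let $X$ be a bounded set containing a neighborhood of the origin, and let $\lambda\ge0$. If $\mathcal AX\subset\lambda X$, then $\hat\rho\le\lambda$. If $\operatorname{Conv}(\mathcal AX)=\lambda X$, then $\hat\rho=\lambda$.

*Proof:* Choose $r>0$ with $rB\subset X$. Then

$$r\,\|\mathcal A^m\|\ \le\ \|\mathcal A^mX\|\ \le\ \|X\|\,\|\mathcal A^m\|, \tag{2}$$

so $\|\mathcal A^mX\|^{1/m}\to\hat\rho$. Iterating the first hypothesis gives $\|\mathcal A^mX\|\le\lambda^m\|X\|$. Iterating the second, with the help of (1), gives $\|\mathcal A^mX\|=\lambda^m\|X\|$. ∎

**Lemma 2:** For every $s>\hat\rho$ there are a symmetric set $K_s$ with $\|K_s\|=1$ and a number $\varepsilon\in(0,\,s-\hat\rho\,]$ such that

$$sK_s=\mathcal AK_s+\varepsilon B. \tag{3}$$

*Proof:* Let $X$ be the set of all finite sums

$$\frac{b_0}{s}+\frac{A_1b_1}{s^2}+\dots+\frac{A_1\cdots A_nb_n}{s^{n+1}},\qquad n\ge0,\quad A_j\in\mathcal A,\quad b_j\in B.$$

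This set is symmetric and contains $s^{-1}B$. It is bounded, since $\sum_m s^{-m-1}\|\mathcal A^m\|$ converges by the root test. Factoring $A_1$ out of all terms but the first shows that $sX=B+\mathcal AX$. Thus (3) holds with $\varepsilon=1/\|X\|$ and $K_s=\varepsilon X$.

It remains to bound $\varepsilon$. Put $\mu=\|\mathcal AK_s\|$. Adding $\varepsilon B$ to a set increases its norm by exactly $\varepsilon$, so (3) gives $s=\mu+\varepsilon$. Any $y\in\mathcal AK_s$ can be written as $y=\mu b$ with $b\in B$. By (3),

$$sb=y+\varepsilon b\in sK_s,$$

that is, $b\in K_s$. Therefore $\mathcal AK_s\subset\mu K_s$, and Lemma 1 yields $\hat\rho\le\mu=s-\varepsilon$. ∎

**Remark 1:** The ingredients of Lemma 2 have several antecedents. The set $X$ consists of the states reachable from the origin by the system $x\mapsto(Ax+b)/s$ with disturbances $b\in B$. Its closure is the minimal invariant set of that system; see [5] and the references there. Up to scaling, its support function is the strong generating function of Hu, Shen and Zhang [6] for the transposed family, with norms in place of their squares. The Bellman equation for that function and its blow-up at the radius of convergence are the dual counterparts of Lemma 2.

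Adding a positive term to an eigenvalue equation is an old device for positive operators, where the perturbed equation is usually solved by a fixed point theorem [7, Section 4]. The bound $\|X\|\ge1/(s-\hat\rho)$ plays the role of the blow-up of the resolvent in Bonsall's treatment of the Krein–Rutman theorem ([8]; see also [7, Section 3.3]). In optimal control the same scheme is known as the vanishing discount method.

**Example 1:** For $d=1$ and $\mathcal A=\{1\}$, the set $X$ is the open interval of radius $1/(s-1)$ about the origin. So $\varepsilon=s-\hat\rho$, and the bound of Lemma 2 is attained.

## III. INVARIANT SETS

The next statement requires neither irreducibility nor $\hat\rho>0$.

**Proposition 1:** For every nonempty compact family $\mathcal A$ there is a symmetric compact set $K$ with $\|K\|=1$ and
$$\mathcal AK=\hat\rho K.$$

*Proof:* Let $K$ be the set of limits of all convergent sequences $x_n\in K_{s_n}$, where $s_n>\hat\rho$ and $s_n\to\hat\rho$. Equivalently,

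$$K=\bigcap_{t>\hat\rho}\ \overline{\bigcup_{\hat\rho<s<t}K_s}\ .$$

This is a closed symmetric subset of $B$. It contains a unit vector, since we can choose $x_n\in K_{s_n}$ with $\|x_n\|\to1$ and pass to a convergent subsequence.

Take $x=\lim x_n\in K$ and $A\in\mathcal A$. The two inclusions contained in (3) give

$$Ax_n=s_ny_n,\qquad s_nx_n=A_nz_n+u_n,$$

where $y_n,z_n\in K_{s_n}$, $A_n\in\mathcal A$ and $\|u_n\|\le s_n-\hat\rho$. Along a subsequence, $y_n\to y\in K$, $z_n\to z\in K$ and $A_n\to A'\in\mathcal A$. In the limit,

$$Ax=\hat\rho\,y,\qquad \hat\rho\,x=A'z.$$

The first equality proves $\mathcal AK\subset\hat\rho K$, and the second proves $\hat\rho K\subset\mathcal AK$. ∎

## IV. INVARIANT BODIES

**Theorem 1:** Let $\mathcal A$ be an irreducible compact family.

a) $\mathcal A$ has an invariant body.

b) Every invariant body has the factor $\lambda=\hat\rho$.

*Proof:* Take $K$ from Proposition 1. Its linear span is nonzero and invariant under $\mathcal A$, so it equals $\mathbb R^d$. Hence the symmetric compact set $M=\operatorname{Conv}K$ is a convex body. By (1),

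$$\operatorname{Conv}(\mathcal AM)=\operatorname{Conv}(\mathcal AK)=\hat\rho M.$$

Here $\hat\rho>0$, because a nonzero operator cannot vanish on a body. This proves (a). A symmetric convex body contains a neighborhood of the origin, so (b) is the second assertion of Lemma 1. ∎

We also recover the criterion for the existence of invariant sets [2, Proposition 2].

**Corollary 1:** An irreducible compact family has a nonempty compact set $K\ne\{0\}$ with $\mathcal AK=K$ if and only if $\hat\rho=1$.

*Proof:* If $\hat\rho=1$, apply Proposition 1. Conversely, if $K$ is such a set, then so is the symmetric set $K\cup(-K)$. As in the proof of Theorem 1, its convex hull is an invariant body with $\lambda=1$. Hence $\hat\rho=1$. ∎

**Remark 2:** The proof above uses the root test, the Bolzano–Weierstrass theorem and elementary properties of convex hulls. It considers only one invariant subspace, at the very end. The earlier routes are as follows.

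- *Limit points of an orbit* [2]. One first proves $\hat\rho>0$. A covering of the sphere and an invariant subspace bound the normalized orbits from above. A second invariant subspace and another compactness argument bound them from below. The invariant set is then the set of limit points of an orbit. Our Proposition 1 is modeled on this last step, and Lemmas 1 and 2 replace all the preceding ones.

- *Barabanov norms* [9], [10]. One proves that $\hat\rho>0$ and that the normalized products are bounded, defines a seminorm by an upper limit, and checks that it is a norm. Breuillard [11, Section 2] gives a very short account over $\mathbb C$, in which the first two facts come from Burnside's theorem. An invariant body is then obtained by polarity; see [12].

- *Two successive limits* [4]. This is the closest earlier proof, and it also approaches $\hat\rho$ from above with normalized sets. Barnsley and Vince construct convex bodies with $\mathcal AM_s\subset sM_s$, extract a limit in the Hausdorff metric, and show that it is a body. This gives only an inclusion. They then intersect the normalized iterated images of that body, and show that the intersection is invariant, nonzero and full-dimensional. Since (3) is already an equality, our first limit is the last one. We also need no selection theorem for sets.

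- *Fixed point theorems.* One can regard $M\mapsto\operatorname{Conv}(\mathcal AM)$ as a map on the cone of support functions and apply the Schauder–Tychonoff theorem, as in nonlinear Krein–Rutman theory [7]. This is brief, but it leaves the existence question to a much deeper result.

**Example 2:** It matters that the ball in (3) is added rather than adjoined. The union $\bigcup_{m\ge0}s^{-m}\mathcal A^mB$, in the spirit of [1], is also mapped into $s$ times itself. But let $\mathcal A$ consist of the orthogonal projections of the plane onto two distinct lines that are not perpendicular. This pair is irreducible and has $\hat\rho=1$. The union equals $B$ for every $s>1$, while $\operatorname{Conv}(\mathcal AB)$ is a parallelogram. So the limit of these unions is not an invariant body.

## V. EXTREMAL NORMS AND THE GROWTH OF ORBITS

The estimates from which [2] starts now follow from Theorem 1, and so does Barabanov's theorem [9]. The deduction is the usual one by duality; compare [4], [12].

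**Corollary 2:** For an irreducible compact family there is a norm $f$ on $\mathbb R^d$ such that

$$\max_{A\in\mathcal A}f(Ax)=\hat\rho f(x),\qquad x\in\mathbb R^d. \tag{4}$$

Moreover, there is $C\ge1$ such that for all unit vectors $x$ and all $m\ge1$,

$$C^{-1}\hat\rho^{\,m}\ \le\ \max_{\Pi\in\mathcal A^m}\|\Pi x\|\ \le\ C\hat\rho^{\,m}. \tag{5}$$

*Proof:* The transposed family $\mathcal A^T$ has the same JSR. It is irreducible, as one sees by taking orthogonal complements. Let $M'$ be an invariant body of $\mathcal A^T$ and put $f(x)=\max_{y\in M'}\langle x,y\rangle$. This is a norm, and

$$\max_{A\in\mathcal A}f(Ax)=\max_{y\in\operatorname{Conv}(\mathcal A^TM')}\langle x,y\rangle=\hat\rho f(x).$$

By iteration, $\max_{\Pi\in\mathcal A^m}f(\Pi x)=\hat\rho^{\,m}f(x)$. Choose $r,R>0$ with $r\|x\|\le f(x)\le R\|x\|$ for all $x$. Then (5) holds with $C=R/r$. ∎

**Remark 3:** Let $M$ be an invariant body of $\mathcal A$, let $rB$ be the largest ball about the origin contained in $M$, and put $l(M)=\|M\|/r$. Since $\|\mathcal A^mM\|=\hat\rho^{\,m}\|M\|$, inequality (2) becomes

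$$\hat\rho^{\,m}\le\|\mathcal A^m\|\le l(M)\,\hat\rho^{\,m}.$$

This is the estimate of [2, Theorem 3], with $l(M)$ in place of its effective upper bound $H$ from [3]. We do not reprove that bound or revisit the algorithm based on it.

## VI. THE $p$-RADIUS

Let $\mathcal A=\{A_1,\dots,A_k\}$ be finite and let $1\le p<\infty$. Below, $\sum_\Pi$ denotes the sum over all $k^m$ products $\Pi=A_{i_1}\cdots A_{i_m}$.

**Definition 3:** The *$p$-radius* of $\mathcal A$ is
$$\rho_p=\lim_{m\to\infty}\Big(k^{-m}\sum\nolimits_\Pi\|\Pi\|^p\Big)^{1/(pm)}.$$

The Firey sum $\oplus_p$ of symmetric compact convex sets is defined by adding the $p$-th powers of their support functions. The following theorem is due to Protasov [13]; see [2, Theorem 4]. For finite $p$ the equation is linear in these powers, and our construction becomes the classical resolvent argument mentioned in Remark 1.

**Theorem 2:** For a finite irreducible family and $1\le p<\infty$ there are a symmetric convex body $M$ and a number $\lambda>0$ such that
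$$A_1M\oplus_p\dots\oplus_pA_kM=\lambda M.$$
For every such body, $\lambda=k^{1/p}\rho_p$.

*Proof:* Put
$$(Tg)(x)=\sum_i g(A_i^Tx),\qquad g_0(x)=\|x\|^p,\qquad \|g\|=\sup_B|g|,\qquad \sigma=k\rho_p^{\,p}.$$
The support functions of symmetric convex bodies are exactly the norms. So the equation asks for a norm $\varphi$ with $T(\varphi^p)=\lambda^p\varphi^p$.

For the standard basis $e_1,\dots,e_d$ we have $\|\Pi\|\le d\max_j\|\Pi^Te_j\|$. Therefore

$$\|T^mg_0\|\ \le\ \sum\nolimits_\Pi\|\Pi\|^p\ \le\ d^{\,p+1}\|T^mg_0\|.$$

If $g$ is the $p$-th power of a norm, it lies between two positive multiples of $g_0$. Since $T$ is linear and preserves order, $\|T^mg\|^{1/m}\to\sigma$. For such $g$ it follows that $Tg\le\mu g$ implies $\sigma\le\mu$, and $Tg=\mu g$ implies $\sigma=\mu$. This proves the last assertion of the theorem.

For $s>\sigma$ put
$$g_s=\varepsilon\sum_{m\ge0}s^{-m-1}T^mg_0,$$
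with $\varepsilon>0$ chosen so that $\|g_s\|=1$. The series converges by the root test, and $g_s^{1/p}$ is a norm by Minkowski's inequality. We have

$$sg_s=Tg_s+\varepsilon g_0,\qquad g_s\le g_0.$$

Hence $Tg_s\le(s-\varepsilon)g_s$, and so $\varepsilon\le s-\sigma$.

The norms $g_s^{1/p}$ are 1-Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $s\to\sigma$ they converge uniformly on bounded sets to a seminorm $\varphi$. It satisfies $\|\varphi\|=1$ and $T(\varphi^p)=\sigma\varphi^p$. The kernel of $\varphi$ is thus a proper subspace invariant under all $A_i^T$. By irreducibility it is zero, so $\varphi$ is a norm. Finally, $\sigma>0$ because some $A_i$ is nonzero. ∎
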